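# Intrinsic Calmness Modulus in Linear Programming: A Sharp Logarithmic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The calmness modulus of the optimal set mapping of a linear program depends on how the program is written. We ask how much of it can be removed by rewriting. Given a polytope, we consider all its normalized linear formulations with a Slater point, allowing any number of auxiliary variables and constraints. All coefficients of the program may be perturbed, and errors are measured in the original variables. The *intrinsic calmness modulus* is the infimum, over formulations, of the worst modulus over objectives. For a polytope in $\mathbb R^n$ with rational vertices of height at most $H$, we prove that it is $O(n^4\log(2nH))$ times the diameter. The formulation achieving this has size exponential in the number of vertices. The logarithm cannot be removed: for explicit polytopes in $\mathbb R^6$, every formulation, of whatever size, has modulus $\Omega(\log H)$ times the diameter. Hence the worst-case order is exactly $\log H$ in each fixed dimension $n\ge6$. Without auxiliary variables, order $H$ can be unavoidable already in the plane.

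**Keywords** Variational analysis · Calmness · Linear programming · Extended formulations

**Mathematics Subject Classification (2020)** 90C31 · 49J53 · 90C05 · 52B12

## 1 Introduction

The calmness modulus of the optimal set mapping is a first-order condition number of a linear program. It belongs, however, to a description of the problem. Cánovas, Henrion, Parra and Toledo [5] showed that, when all coefficients are perturbed, it can change if the objective is merely multiplied by a positive number. Their Example 3.1 also contains a redundant constraint, whose deletion lowers the modulus from more than $7$ to about $2.56$. This paper asks what remains of the modulus when the description is chosen as well as possible.

Let $X\subset\mathbb R^n$ be a polytope with more than one point, where $\mathbb R^n$ carries an arbitrary norm. For $c\in\mathbb R^n$, let $F_c$ be the set of minimizers of $c'x$ on $X$.

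A *formulation* $\Phi$ of $X$ consists of a norm on some space $\mathbb R^k$, a polyhedron
$$Q=\{z\in\mathbb R^k\mid \bar a_t'z\le\bar b_t,\ t\in T\}$$
given by a finite system, and an affine map $\pi(z)=\Pi z+x^0$. Norms are written $\|\cdot\|$ and dual norms $\|\cdot\|_*$.

**Assumptions** Every formulation is required to satisfy:

- (F1) $\pi(Q)=X$.
- (F2) The Slater constraint qualification (SCQ) holds: some point satisfies all inequalities strictly.
- (F3) $\|\bar a_t\|_*\le1$ for all $t\in T$, and $Q$ lies in the unit ball.

Equations are understood to have been eliminated. Condition (F3) fixes the unit in which perturbations are measured. Without it, multiplying the constraints by a large number would make the modulus arbitrarily small. The definition allows rescaling, changes of variables, redundant constraints and auxiliary variables.

With $\Phi$ we associate the parametrized problem
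$$P(\gamma,a,b):\quad\text{minimize }\gamma'z\quad\text{subject to }a_t'z\le b_t,\ t\in T,$$
and the mapping
$$\mathcal S(\gamma,a,b):=\{\pi(z)\mid z\text{ is optimal for }P(\gamma,a,b)\}.$$
As in [5], the parameter norm is $\max\{\|\gamma\|_*,\max_t\|a_t\|_*,\max_t|b_t|\}$. The nominal parameter corresponding to $c$ is $p_c:=(\Pi'c,\bar a,\bar b)$, so that $\mathcal S(p_c)=F_c$.

For $\bar x\in F_c$, the *calmness modulus* $\operatorname{clm}\mathcal S(p_c,\bar x)$ is the infimum of those $\kappa\geq0$ such that
$$d(x,F_c)\le\kappa\|p-p_c\|$$
for all $p$ near $p_c$ and all $x\in\mathcal S(p)$ near $\bar x$; see [8]. We define
$$\kappa(\Phi):=\sup_{c\in\mathbb R^n,\ \bar x\in F_c}\operatorname{clm}\mathcal S(p_c,\bar x),\qquad \operatorname{iclm}X:=\inf_\Phi\kappa(\Phi),$$
and call $\operatorname{iclm}X$ the *intrinsic calmness modulus* of $X$. A single formulation thus has to serve all objectives, of all sizes.

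We also write $\kappa_0(\Phi)$ for the analogous supremum when only $b$ is perturbed and only objectives with a unique minimizer on $X$ are considered. Clearly $\kappa_0(\Phi)\le\kappa(\Phi)$.

We say that $X$ has *height at most $H$* if each vertex has the form $w/q$, where $q\geq1$ and the entries of $w$ are integers of absolute value at most $H$.

**Theorem 1.1**

(i) *If $X\subset\mathbb R^n$ has height at most $H$, then, for every norm,*
$$\operatorname{iclm}X\le2000\,n^4\log_2\big((n+1)H\big)\operatorname{diam}X.$$

(ii) *Fix $n\ge6$ and a norm on $\mathbb R^n$. There is $k_0>0$ such that, for every $H\ge16$, some polytope $X\subset\mathbb R^n$ of height at most $H$ satisfies*
$$\kappa_0(\Phi)\ge k_0\log H\,\operatorname{diam}X\quad\text{for every formulation }\Phi\text{ of }X.$$

In the worst case, therefore, the sensitivity that no reformulation can remove is proportional to the number of digits of the data. In particular, it admits no bound in terms of the dimension and the diameter alone.

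Exact expressions and estimates for a *given* description are well developed. The calmness modulus under canonical perturbations is computed in [4], and full perturbations are treated in [3, 5]. Global and semilocal constants are obtained in [1, 2], and bounds through subdeterminants in [6]. The optimization of a matrix condition number over diagonal rescalings is studied in [7].

Formulations with auxiliary variables were related to nonnegative factorizations by Yannakakis [14], and bounded factorizations appear in [12]. Those works concern the number of constraints. We use the same correspondence, but study how one factor varies with the objective. We know of no earlier result of the form (i) or (ii).

Section 2 collects notation and classical tools. Section 3 reduces the problem to a Lipschitz property of the dual optimal sets. Sections 4 and 5 prove the two parts of Theorem 1.1. Section 6 contains examples, and Section 7 the conclusions.

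## 2 Preliminaries

Let $V$ be the vertex set of $X$. We write
$$\ell_c(x):=c'x-\min_{u\in X}c'u,\qquad s_t(z):=\bar b_t-\bar a_t'z$$
for the optimality gap and the nominal slacks. The dual optimal set of $P(p_c)$ is
$$\Lambda(c)=\Big\{\lambda\in\mathbb R_+^T\ \Big|\ \ell_c(\pi(z))=\sum_{t\in T}\lambda_ts_t(z)\text{ for all }z\in\mathbb R^k\Big\}.\tag{1}$$
It is nonempty by linear programming duality. Evaluation at a Slater point shows that it is compact and that $\Lambda(0)=\{0\}$.

*Remark 2.1* If $\lambda_t>0$ for some $\lambda\in\Lambda(c)$, then $s_t$ vanishes somewhere on $Q$, and (F3) gives $0\le s_t\le2$ on $Q$.

Conversely, suppose that $Q$ is bounded and all slacks lie in $[0,1]$ on $Q$. Then (F3) holds after placing the origin in $Q$ and taking $\|z\|:=\max_t|\bar a_t'z|$.

Since $V$ is finite, for all $c,e\in\mathbb R^n$ and all small $\eta>0$ we have
$$\ell_{c+\eta e}=\ell_c+\eta f,\quad\text{where } f(x):=e'x-\min_{u\in F_c}e'u.\tag{2}$$

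We need the Minkowski–Radon inequality and some planar potential theory. Laplacians are understood in the sense of distributions.

**Proposition 2.1** (see [13]) *If an affine function $\ell$ is nonnegative on a nonempty compact convex set $C\subset\mathbb R^n$ with centroid $x_C$, then $\max_C\ell\le(n+1)\ell(x_C)$.*

**Proposition 2.2** (see [11]) *Let $G\subset\mathbb R^2$ be a bounded open convex polygon.*

(i) *There are probability measures $\omega_y$ on $\operatorname{bd}G$, for $y\in G$, such that for each continuous $\varphi$ on $\operatorname{bd}G$ the function $y\mapsto\int\varphi\,d\omega_y$ is its unique continuous harmonic extension.*

(ii) *There is a symmetric integrable kernel $g_G\ge0$ with the following property. If $u$ is continuous on $\operatorname{cl}G$, vanishes on $\operatorname{bd}G$ and has bounded Laplacian in $G$, then*
$$u(y)=-\int_Gg_G(y,\xi)\Delta u(\xi)\,d\xi.$$

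(iii) *A compactly supported integrable function on $\mathbb R^2$ with bounded Laplacian coincides almost everywhere with a continuous function.*

## 3 Calmness and Dual Optimal Sets

Let $d_1$ denote the $\ell_1$-distance in $\mathbb R^T$. Let $L(\Phi)$ be the least $L\in[0,+\infty]$ such that
$$d_1(\lambda,\Lambda(\tilde c))\le L\|\tilde c-c\|_*\quad\text{for all }c,\tilde c\in\mathbb R^n,\ \lambda\in\Lambda(c).$$

**Theorem 3.1** *Let $\Phi$ be a formulation of $X$.*

(i) *We have $L(\Phi)\le\kappa_0(\Phi)$.*

(ii) *Let $L\geq0$. Suppose that, for every $c$, every $\lambda\in\Lambda(c)$ and every $e$ with $\|e\|_*\le1$, one has $d_1(\lambda,\Lambda(c+\eta e))\le L\eta$ for all small $\eta>0$. Then $\kappa(\Phi)\le2L$.*

*In particular, $L(\Phi)\le\kappa_0(\Phi)\le\kappa(\Phi)\le2L(\Phi)$.*

*Proof* (i) Fix $\delta\in\mathbb R^T$ with $\|\delta\|_\infty\le1$ and put
$$\sigma_\delta(c):=\max_{\lambda\in\Lambda(c)}\lambda'\delta.$$
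For small $\tau\geq0$, the set $Q_\tau:=\{z\mid s_t(z)\ge\tau\delta_t,\ t\in T\}$ is a nonempty polytope.

Call $B\subset T$ a basis if $(\bar a_t)_{t\in B}$ is a basis of $\mathbb R^k$. Let $z_B+\tau h_B$ be the solution of $s_t(z)=\tau\delta_t$, $t\in B$. The family $\mathcal B$ of bases for which this point belongs to $Q_\tau$ is the same for all small $\tau>0$. Every objective has an optimal basis, so the closed convex cones
$$K_B:=\big\{c\mid-\Pi'c\in\operatorname{cone}\{\bar a_t,\ t\in B\}\big\},\qquad B\in\mathcal B,$$
cover $\mathbb R^n$. Those with nonempty interior already do so.

Let $c\in K_B$. Then $z_B+\tau h_B$ is optimal on $Q_\tau$ for all small $\tau\ge0$. By (1),
$$\tau c'\Pi h_B=\sum_t\lambda_ts_t(z_B+\tau h_B)\ge\tau\lambda'\delta\quad\text{for all }\lambda\in\Lambda(c),$$
with equality for the multiplier supported on $B$. Hence $\sigma_\delta(c)=c'\Pi h_B$ on $K_B$.

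If $K_B$ has nonempty interior, it contains some $c$ for which $F_c$ is a singleton, necessarily $\{\pi(z_B)\}$. The perturbation $\bar b-\tau\delta$ then shows that $\|\Pi h_B\|\le\kappa_0(\Phi)$. Thus $\sigma_\delta$ is $\kappa_0(\Phi)$-Lipschitz on each member of a finite closed convex cover of $\mathbb R^n$, and hence on $\mathbb R^n$. For $\lambda\in\Lambda(c)$ we obtain
$$d_1(\lambda,\Lambda(\tilde c))=\max_{\|\delta\|_\infty\le1}\big(\lambda'\delta-\sigma_\delta(\tilde c)\big)\le\kappa_0(\Phi)\|c-\tilde c\|_*.$$

(ii) First let $\lambda\in\Lambda(c)$, $\rho\geq0$ and $z$ satisfy
$$s_t(z)\ge-\rho\ \text{ for all }t,\qquad s_t(z)\le\rho\ \text{ whenever }\lambda_t>0.\tag{3}$$
Given $\|e\|_*\le1$ and a small $\eta>0$, take $\tilde\lambda\in\Lambda(c+\eta e)$ with $\|\tilde\lambda-\lambda\|_1\le L\eta$. By (1)–(3),
$$\eta f(\pi(z))=\sum_t(\tilde\lambda_t-\lambda_t)s_t(z)\ge-L\eta\rho.$$
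Thus $\min_{u\in F_c}e'(u-\pi(z))\le L\rho$. Maximizing over $e$ gives $d(\pi(z),F_c)\le L\rho$.

Now let $p^r\to p_c$, and let $z^r$ be optimal for $P(p^r)$, with Karush–Kuhn–Tucker multiplier $\lambda^r$. The sequence $(z^r)$ is bounded because $Q$ is, and $(\lambda^r)$ is bounded by the SCQ. Along a subsequence, $z^r\to\bar z\in Q$ and $\lambda^r\to\lambda\in\Lambda(c)$.

For large $r$, each perturbed constraint with $\lambda_t>0$ is active at $z^r$. Hence $z^r$ satisfies (3) with $\rho=(\|z^r\|+1)\|p^r-p_c\|$. Since $\|\bar z\|\le1$,
$$d(\pi(z^r),F_c)\le(2+o(1))L\|p^r-p_c\|.$$
Every sequence $(p^r,z^r)$ as above has a subsequence satisfying this estimate, which proves (ii). □

*Remark 3.1* The last step is the mechanism behind the factor $\|\bar x\|+1$ in [3] and [5, Remark 3.1]. Under (F3), perturbations of the matrix and of the objective account for at most a factor $2$ in $\kappa(\Phi)$, whatever the objective size.

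## 4 Upper Bound on the Intrinsic Modulus

**Definition 4.1** The *number of scales* $J(X)$ is the maximum, over $c\in\mathbb R^n$, of the number of intervals $]2^{j-1},2^j]$, $j\in\mathbb Z$, that meet $\ell_c(V)$.

We design the dual optimal sets first and obtain the formulation afterwards. Let $\mathcal U$ be the family of nonempty subsets of $V$. Let $x_U$ be the centroid of $\operatorname{conv}U$, and put $M:=2(n+1)$. For $\mu\in\mathbb R^{\mathcal U}$ write
$$\mu[U]:=\sum_{S\in\mathcal U:\,S\cap U\ne\emptyset}\mu_S,\qquad\mu[v]:=\mu[\{v\}].$$
For an affine function $\ell$, define
$$\mathcal D(\ell):=\big\{\mu\in\mathbb R_+^{\mathcal U}\ \big|\ \mu[v]=\ell(v),\ v\in V;\ \ \mu[U]\le M\ell(x_U),\ U\in\mathcal U\big\}.$$

The equations decompose $\ell$ into indicators of sets of vertices. The inequalities limit the total weight of the sets that contain nearly optimal vertices. Because of the centroids, all conditions are linear in $(\mu,\ell)$.

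The next proof uses the rearrangement into level sets familiar from submodular optimization [10].

**Lemma 4.1** *Let $\ell=\ell_c$ and $\mu\in\mathcal D(\ell)$. Let $f$ be affine, with $|f|\le1$ on $X$ and $f\ge0$ on $F_c$. Then there is $\theta\in\mathbb R^{\mathcal U}$ with*
$$\|\theta\|_1\le4M(M+1)J(X)+1$$
*such that $\mu+\eta\theta\in\mathcal D(\ell+\eta f)$ for all small $\eta>0$.*

*Proof* If $\mu_S>0$, then $\min_S\ell\ge\mu_S>0$. For such $S$ put
$$\nu_S:=\frac{(M+1)\mu_S}{\min_S\ell},$$
and put $\nu_S:=0$ otherwise.

The sets $S$ with $\min_S\ell\in\,]2^{j-1},2^j]$ all meet $U_j:=\{v\in V\mid\ell(v)\le2^j\}$, and $\mu[U_j]\le M2^j$. Therefore
$$\|\nu\|_1\le2M(M+1)J(X).\tag{4}$$

Set $g(v):=\nu[v]+f(v)$. If $\ell(v)=0$, then $g(v)=f(v)\ge0$. If $\ell(v)>0$, then $\nu[v]\ge(M+1)\mu[v]/\ell(v)=M+1$. Hence $g\ge0$ on $V$.

Let $\tilde\nu_S$ be the length of the set of $r>0$ for which $\{v\mid g(v)>r\}=S$. Then
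$$\tilde\nu[U]=\max_Ug\quad\text{for all }U\in\mathcal U,\qquad\|\tilde\nu\|_1=\max_Vg\le\|\nu\|_1+1.$$

Put $\theta:=\tilde\nu-\nu$. The norm bound follows from (4). Moreover, $\theta[v]=f(v)$ for all $v$. Also $\mu+\eta\theta\ge0$ for small $\eta$, since $\nu_S=0$ whenever $\mu_S=0$.

Strict inequalities in the definition of $\mathcal D(\ell)$ persist for small $\eta$. It remains to show that
$$\max_Ug-\nu[U]\le Mf(x_U)\quad\text{whenever }\mu[U]=M\ell(x_U).\tag{5}$$
Let $r:=\max_U\ell$. If $r=0$, then $U\subset F_c$, $\nu[U]=0$ and $g=f$ on $U$. In this case (5) follows from Proposition 2.1 applied to $f$.

If $r>0$, the same proposition gives $\mu[U]\ge2r$. Every set $S$ meeting $U$ has $\min_S\ell\le r$. So, for each $v\in U$,
$$\nu[U]-\nu[v]=\sum_{S\cap U\ne\emptyset,\ v\notin S}\nu_S\ \ge\ \frac{M+1}{r}\big(\mu[U]-\ell(v)\big)\ \ge\ M+1.$$
Consequently $g(v)-\nu[U]\le-M\le Mf(x_U)$, which proves (5). □

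**Theorem 4.1** *Every polytope $X\subset\mathbb R^n$ with more than one point has a formulation $\Phi$, with $3(2^{|V|}-1)$ constraints, such that*
$$\kappa(\Phi)\le16(2n+3)^2J(X)\operatorname{diam}X.$$

*Proof* Put $\varepsilon:=2^{-|V|}$. The variables $(w,q)\in\mathbb R^V\times\mathbb R^{\mathcal U}$ range over the hyperplane
$$\sum_vw_v+M\varepsilon\sum_Uq_U=1,\tag{6}$$
which we identify with $\mathbb R^k$. The constraints are $0\le q_U\le1$ for $U\in\mathcal U$, and
$$s_S(w,q):=\sum_{v\in S}w_v+\varepsilon\sum_{U\cap S\ne\emptyset}q_U\ge0,\qquad S\in\mathcal U.$$
The projection is
$$\pi(w,q):=\sum_vw_vv+M\varepsilon\sum_Uq_Ux_U.$$

*Verification of (F1)–(F3).* Taking $q=0$ shows that $X\subset\pi(Q)$. Conversely, let $(w,q)\in Q$, and let $\ell$ be affine and nonnegative on $X$. With $s_\emptyset:=0$, equation (6) and Proposition 2.1 give
$$\begin{aligned}\ell(\pi(w,q))&=\sum_vw_v\ell(v)+M\varepsilon\sum_Uq_U\ell(x_U)\\&\ge\sum_vw_v\ell(v)+\varepsilon\sum_Uq_U\max_U\ell\\&=\int_0^\infty s_{\{v\mid\ell(v)>r\}}(w,q)\,dr\ \ge\ 0.\end{aligned}\tag{7}$$
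Hence $\pi(w,q)\in X$.

A Slater point is obtained by taking all $q_U=1/(2M)$ and all $w_v$ equal. On $Q$ we have
$$s_S\le s_S+s_{V\setminus S}\le\sum_vw_v+2\varepsilon\sum_Uq_U\le1.$$
Thus $Q$ is bounded, and Remark 2.1 provides (F3).

*The dual optimal sets.* Evaluate the identity in (1) at $q=0$, with $w$ the indicator of a vertex of $F_c$. This shows that the multipliers of the constraints $q_U\le1$ vanish.

By the first line of (7), both sides of that identity are then linear forms in $(w,q)$. They agree on the hyperplane (6) if and only if their coefficients agree. So $\Lambda(c)$ consists exactly of the following multipliers: some $\mu\in\mathcal D(\ell_c)$ for the constraints $s_S\ge0$, together with
$$\varepsilon\big(M\ell_c(x_U)-\mu[U]\big)$$
for the constraints $q_U\ge0$.

*The estimate.* Let $\|e\|_*\le1$ and $D:=\operatorname{diam}X$. The function $f$ in (2) is nonnegative on $F_c$ and satisfies $|f|\le D$ on $X$. Apply Lemma 4.1 to $f/D$. For small $\eta$ we get $\mu+\eta D\theta\in\mathcal D(\ell_{c+\eta e})$.

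Since $\varepsilon|\mathcal U|\le1$, the whole multiplier changes, in the $\ell_1$-norm, by at most
$$\eta D\,(2\|\theta\|_1+M)\le8(M+1)^2J(X)D\,\eta.$$
Theorem 3.1(ii) completes the proof. □

**Proposition 4.1** *If $X$ has height at most $H$, then $J(X)\le n(n+4)\log_2((n+1)H)$.*

*Proof* Represent each vertex $v=w/q$ by $\hat v:=(w,q)\in\mathbb Z^{n+1}$. Then $q\ell_c(v)$ is a linear function of $\hat v$.

Order the vertices by nondecreasing gap. Call $v$ a pivot if $\hat v$ is not in the span of the vectors preceding it. There are at most $n+1$ pivots, and the first has gap zero.

By Cramer's rule, every other $\hat v$ is a combination of the preceding pivots with coefficients of absolute value at most $(n+1)!\,H^{n+1}$. If $r$ is the gap of the last of these pivots, it follows that
$$r\le\ell_c(v)\le\Gamma r,\qquad\Gamma:=((n+1)H)^{n+2}.$$
The positive gaps therefore lie in at most $n$ intervals $[r,\Gamma r]$ with $r>0$. Each of these meets at most $\log_2\Gamma+2$ dyadic intervals. □

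Theorem 1.1(i) follows, since $16(2n+3)^2n(n+4)\le2000n^4$.

## 5 Lower Bound on the Intrinsic Modulus

Identify $\mathbb R^6$ with the space of polynomials of degree at most two in $y=(y_1,y_2)$, normed by the largest absolute value of a coefficient. For an integer $N\ge2$ put
$$v_{\alpha\beta}(y):=y_2-\frac{\alpha y_1+\beta}{N},\qquad\alpha\in\{1,\dots,N\},\quad\beta\in\{-2N,\dots,2N\},$$
and
$$X_N:=\operatorname{conv}\big(\{0\}\cup\{v_{\alpha\beta}^2\}_{\alpha,\beta}\big).$$
This polytope has height at most $4N^2$ and diameter at most $8$.

It lies in the cone of nonnegative quadratics, that is, of positive semidefinite $3\times3$ matrices. Fawzi [9] used the zeros of the pairing between this cone and its dual to exclude second-order cone representations. Here those zeros enter an analytic estimate.

**Theorem 5.1** *There is an absolute constant $k_1>0$ such that $\kappa_0(\Phi)\ge k_1\log N$ for every $N\ge2$ and every formulation $\Phi$ of $X_N$.*

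Let $\Omega:=\,]0,1[^2$. Fix a nonzero smooth function $\chi\ge0$ with compact support in $\Omega$. Define objectives $c(y)\in\mathbb R^6$, for $y\in\mathbb R^2$, by
$$c(y)'x:=\chi(y)\,x(y),$$
and put $K:=\sup_y\|\Delta c(y)\|_*$. Neither $\chi$ nor $K$ depends on $N$.

The origin minimizes all these objectives on $X_N$. This allows us to turn the first-order estimate of Theorem 3.1 into a second-order one.

**Proposition 5.1** *Let $\Phi$ be a formulation of $X_N$ with $L:=L(\Phi)<\infty$. There are continuous functions $\lambda_t\ge0$ on $\mathbb R^2$, for $t\in T$, vanishing outside $\Omega$, such that*
$$\sum_t\lambda_t(y)s_t(z)=c(y)'\pi(z)\quad\text{for all }y,z,\tag{8}$$
$$\sum_t|\Delta\lambda_t|\le LK\quad\text{almost everywhere.}\tag{9}$$

*Proof* For $h>0$, let $A_h$ be the operator that averages a function over the four points $y\pm(h,0)$ and $y\pm(0,h)$. Put $\Delta_h:=4(A_h-I)/h^2$.

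Consider the set of all families $\lambda(y)\in\Lambda(c(y))$, $y\in h\mathbb Z^2$. Since $\Lambda(0)=\{0\}$, it is a nonempty compact convex set of finite dimension. To each such family $\lambda$ assign the set $\Psi(\lambda)$ of those families $\tilde\lambda$ for which
$$\|\tilde\lambda(y)-A_h\lambda(y)\|_1\le L\|c(y)-A_hc(y)\|_*\quad\text{for all }y\in h\mathbb Z^2.$$

For objectives minimized at the origin, the identity in (1) is linear in $(c,\lambda)$. Hence $A_h\lambda(y)\in\Lambda(A_hc(y))$, and $\Psi(\lambda)\ne\emptyset$ by the definition of $L$. The mapping $\Psi$ has convex values and a closed graph. Kakutani's fixed point theorem gives $\lambda^h\in\Psi(\lambda^h)$, so that
$$\|\Delta_h\lambda^h(y)\|_1\le L\|\Delta_hc(y)\|_*\le L(K+o(1))$$
uniformly in $y$ as $h\to0$. Also $\|\lambda^h(y)\|_1\le L\|c(y)\|_*$.

Extend $\lambda^h$ as a constant on each square $y+[0,h[^2$. Along a sequence $h\to0$, the functions $\lambda^h$ and $\Delta_h\lambda^h$ converge weakly$^*$ in $L^\infty$. Call the first limit $\lambda$. The second limit is $\Delta\lambda$, because $\Delta_h$ is symmetric and $\Delta_h\psi\to\Delta\psi$ uniformly for every test function $\psi$.

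Nonnegativity, the bound (9) and the linear identities (8) pass to the limit almost everywhere. Moreover, $\lambda$ vanishes outside the support of $\chi$. By Proposition 2.2(iii) we may take $\lambda$ continuous, and then (8) holds everywhere. □

By (8), each $\lambda_t$ vanishes on a family of lines, and these lines cut $\Omega$ into convex cells. The next lemma estimates the contribution of one cell. Its constant does not depend on $N$.

**Lemma 5.1** *Let $G$ be a bounded open convex polygon. Let $d_1,\dots,d_N$ be affine functions with $\nabla d_\alpha=\pm(-\alpha/N,1)$ and $1/N\le d_\alpha\le3$ on $\operatorname{cl}G$. Let $\lambda\ge0$ be continuous on $\operatorname{cl}G$, zero on $\operatorname{bd}G$, and with bounded Laplacian in $G$. Then*
$$\frac1N\sum_{\alpha=1}^N\int_G\frac{\lambda}{d_\alpha^2}\le22\int_G|\Delta\lambda|.$$

*Proof* Here $|\cdot|$ also denotes the Euclidean norm. Put $\varphi:=N^{-1}\sum_\alpha\log d_\alpha$ and
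$$u(y):=\varphi(y)-\int\varphi\,d\omega_y.$$
Then $u$ extends continuously by zero to $\operatorname{bd}G$, and
$$-\Delta u=\frac1N\sum_\alpha\frac{|\nabla d_\alpha|^2}{d_\alpha^2}\ge\frac1N\sum_\alpha\frac1{d_\alpha^2}.$$
Proposition 2.2(ii) gives $u\ge0$ and $\int_G\lambda\Delta u=\int_Gu\Delta\lambda$. It therefore suffices to prove that $u\le22$.

Fix $y\in G$. For $r>0$ let
$$E_\alpha(r):=\{\xi\in\operatorname{bd}G\mid d_\alpha(\xi)<e^{-r}d_\alpha(y)\},\qquad m(r):=\frac1N\sum_\alpha\omega_y(E_\alpha(r)).$$
These sets are empty for $r\ge\log(3N)$. Hence
$$u(y)=\frac1N\sum_\alpha\int\log\frac{d_\alpha(y)}{d_\alpha(\xi)}\,d\omega_y(\xi)\le\int_0^{\log(3N)}m(r)\,dr.\tag{10}$$

Take $\alpha\ne\tilde\alpha$, and put $\vartheta:=|\alpha-\tilde\alpha|/N$ and $f:=d_\alpha+d_{\tilde\alpha}$. Let $a$ be the common zero of $d_\alpha$ and $d_{\tilde\alpha}$. It lies outside $\operatorname{cl}G$.

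For $\xi\in\operatorname{cl}G$, the vector $\zeta:=\xi-a$ satisfies
$$f(\xi)=|\zeta_2-\alpha\zeta_1/N|+|\zeta_2-\tilde\alpha\zeta_1/N|.$$
Thus $|\zeta_1|\le f(\xi)/\vartheta$, $|\zeta_2|\le2f(\xi)/\vartheta$ and $f(\xi)^2\le8|\zeta|^2$. Consequently,
$$\frac{\vartheta^2}{5f(\xi)}\le\frac{f(\xi)}{|\xi-a|^2}\le\frac8{f(\xi)}.$$
The middle function is harmonic away from $a$, because $f$ is linear in $\xi-a$. By Proposition 2.2(i),
$$\int\frac{f(y)}{f(\xi)}\,d\omega_y(\xi)\le\frac{40}{\vartheta^2}.$$
On $E_\alpha(r)\cap E_{\tilde\alpha}(r)$ the integrand exceeds $e^r$, so
$$\omega_y\big(E_\alpha(r)\cap E_{\tilde\alpha}(r)\big)\le\min\{1,40e^{-r}/\vartheta^2\}.$$

The Cauchy–Schwarz inequality now yields
$$\begin{aligned}m(r)^2&\le\frac1{N^2}\sum_{\alpha,\tilde\alpha}\omega_y\big(E_\alpha(r)\cap E_{\tilde\alpha}(r)\big)\\&\le\frac1N+2\int_0^\infty\min\{1,40e^{-r}/\vartheta^2\}\,d\vartheta\ \le\ \frac1N+26e^{-r/2}.\end{aligned}$$
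Substituting in (10), we obtain $u(y)\le\log(3N)/\sqrt N+4\sqrt{26}<22$. □

*Proof of Theorem 5.1* By Theorem 3.1(i), it is enough to bound $L=L(\Phi)$ from below, and we may assume that $L$ is finite. Take the functions $\lambda_t$ of Proposition 5.1 and discard those that vanish identically.

Choose $z_{\alpha\beta}\in Q$ with $\pi(z_{\alpha\beta})=v_{\alpha\beta}^2$. By (8) and Remark 2.1,
$$\chi\,v_{\alpha\beta}^2=\sum_ts_t(z_{\alpha\beta})\,\lambda_t,\qquad0\le s_t(z_{\alpha\beta})\le2.\tag{11}$$
We multiply (11) by
$$W_{\alpha\beta}:=(|v_{\alpha\beta}|+1/N)^{-3},$$
sum over $\alpha$ and $\beta$, and integrate over $\Omega$.

*The left-hand side.* Fix $y\in\Omega$ and $\alpha$. For each $j\in\{1,\dots,N-1\}$ there is a $\beta$ with $Nv_{\alpha\beta}(y)\in[j,j+1[$. For this $\beta$,
$$v_{\alpha\beta}(y)^2\,W_{\alpha\beta}(y)\ge\frac{N}{4(j+2)}\ge\frac N{12j}.$$
Therefore
$$\int_\Omega\chi\sum_{\alpha,\beta}v_{\alpha\beta}^2W_{\alpha\beta}\ge\frac{N^2\log N}{12}\int_\Omega\chi.\tag{12}$$

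*The right-hand side.* Fix $t$, and let $I_t:=\{(\alpha,\beta)\mid s_t(z_{\alpha\beta})>0\}$. By (11), $\lambda_t$ vanishes on the line $v_{\alpha\beta}=0$ whenever $(\alpha,\beta)\in I_t$.

Removing these lines from $\Omega$ leaves finitely many open convex polygons. Let $G$ be one of them, so that $\lambda_t=0$ on $\operatorname{bd}G$. Define
$$d_\alpha^\pm:=\pm v_{\alpha0}-\min_{\operatorname{cl}G}(\pm v_{\alpha0})+\frac1N.$$
Both families $(d_\alpha^+)$ and $(d_\alpha^-)$ satisfy the hypotheses of Lemma 5.1.

For $(\alpha,\beta)\in I_t$, the function $v_{\alpha\beta}$ has a constant sign on $G$. With that sign, $|v_{\alpha\beta}|+1/N\ge d_\alpha^\pm$ on $G$. For a fixed $\alpha$ and a fixed sign, the values given by different $\beta$ are at least $1/N$ apart. Also, for $d\ge1/N$,
$$\sum_{j\ge0}(d+j/N)^{-3}\le\frac1{d^3}+\frac N{2d^2}\le\frac{3N}{2d^2}.$$
It follows that, on $G$,
$$\sum_{\alpha,\beta}s_t(z_{\alpha\beta})W_{\alpha\beta}\le3N\sum_\alpha\big((d_\alpha^+)^{-2}+(d_\alpha^-)^{-2}\big).$$

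Multiply by $\lambda_t$, apply Lemma 5.1, and sum over the polygons and over $t$. With (9), this gives
$$\sum_t\int_\Omega\lambda_t\sum_{\alpha,\beta}s_t(z_{\alpha\beta})W_{\alpha\beta}\le132N^2\sum_t\int_\Omega|\Delta\lambda_t|\le132N^2LK.\tag{13}$$
Comparison of (12) and (13) proves the theorem, with $k_1:=(1584K)^{-1}\int_\Omega\chi$. □

To obtain Theorem 1.1(ii), take $N:=\lfloor\sqrt H/2\rfloor$ and $X:=X_N\times\{0\}\subset\mathbb R^n$. By (F1) and (F2), the projection of any formulation of $X$ takes its values in $\mathbb R^6\times\{0\}$, so Theorem 5.1 applies. A change of norm affects only the constant.

## 6 Illustrative Examples

The first example shows that neither of the two standard descriptions of a polytope gives Theorem 1.1(i).

*Example 6.1* In $\mathbb R^2$ with the maximum norm, let $H$ be a positive integer and
$$X:=\operatorname{conv}\{(0,-1),(-H,0),(H,0),(0,H)\}.$$
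Consider any formulation with $k=2$. This allows changes of variables, rescaling and redundant constraints.

The objectives $c^\pm:=(\pm1/H,1)$ expose the two lower edges. By the SCQ, no constraint is active on both edges. Hence multipliers $\lambda^\pm\in\Lambda(c^\pm)$ have disjoint supports. Evaluating (1) at the preimage of $(0,H)$ gives $\|\lambda^\pm\|_1\ge(H+1)/2$, while $\|c^+-c^-\|_*=2/H$. Thus
$$\kappa_0(\Phi)\ge\frac{H(H+1)}2\ge\frac H4\operatorname{diam}X.$$

The description by convex combinations of vertices can be equally poor. Apply it to $X_N$, with any scaling satisfying (F3), and let $c'x$ be the coefficient of $y_2^2$. The sign constraint on the weight of each $v_{\alpha\beta}^2$ then has multiplier at least $1/2$. Since $\Lambda(0)=\{0\}$ and $\|c\|_*=1$, we get $\kappa_0(\Phi)\ge2N^2$. By contrast, $\operatorname{iclm}X_N$ has order $\log N$.

*Example 6.2* In the plane the logarithm is absent. Every polygon $X$ is a Minkowski sum of triangles and segments $X_j$ (see [13]). Use barycentric coordinates on each summand, normalized by Remark 2.1.

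The dual solution is then unique. Its entry for a vertex $v$ of $X_j$ is $c'v-\min_{u\in X_j}c'u$. In the $\ell_1$-norm, the entries belonging to $X_j$ have Lipschitz constant at most the perimeter of $X_j$. Perimeters add under Minkowski sums, so Theorem 3.1 gives
$$\operatorname{iclm}X\le2\operatorname{per}X.$$

*Example 6.3* Some dependence on the dimension is necessary. Let $X:=\operatorname{conv}\{0,e_1,\dots,e_n\}$, with the $\ell_1$-norm, and let $\Phi$ be any formulation with $L(\Phi)<\infty$. Choose $z_i\in Q$ with $\pi(z_i)=e_i$.

For $j=0,\dots,2^n$, define $c(j)$ by $c_i(j):=d(j,2^i\mathbb Z)$. Consecutive objectives are at distance $1$. So we can choose $\lambda(j)\in\Lambda(c(j))$ with consecutive $\ell_1$-distances at most $L(\Phi)$. If $R_t$ is the total variation of $j\mapsto\lambda_t(j)$, then $\sum_tR_t\le2^nL(\Phi)$.

Let $i(t)$ be the least $i$ with $s_t(z_i)>0$, ignoring those $t$ for which there is none. The identity
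$$c_i(j)=\sum_t\lambda_t(j)s_t(z_i)$$
forces $\lambda_t$ to vanish at the multiples of $2^{i(t)}$. Hence $\sum_j\lambda_t(j)\le2^{i(t)-1}R_t$, and
$$\frac{n2^n}4=\sum_i2^{-i}\sum_jc_i(j)\le\sum_t2^{2-i(t)}\,2^{i(t)-1}R_t\le2^{n+1}L(\Phi).$$
Therefore $\operatorname{iclm}X\ge n/8$, although $X$ has height $1$ and diameter at most $2$.

## 7 Conclusions

The dependence of the calmness modulus on the objective size, found in [5], is one instance of its dependence on the description of the problem. We have minimized over all normalized linear descriptions.

By Theorem 4.1, the resulting modulus, relative to the diameter, is at most $O(n^2)$ times the number of scales occupied by the optimality gaps. For rational polytopes this is polynomial in the encoding length. By Theorem 5.1, the logarithmic dependence on the height is optimal in each fixed dimension $n\ge6$. That lower bound needs only right-hand-side perturbations and objectives with a unique minimizer.

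The upper bound describes a limit on conditioning and does not provide a practical preconditioner. The formulation is exponentially large in the number of vertices, and the norm on its variables is adapted to it. The sensitivity of the auxiliary variables and the size of the calmness neighborhoods are not controlled.

Two questions are left open. The first is whether $\operatorname{iclm}X/\operatorname{diam}X$ is bounded in dimensions $3$, $4$ and $5$, as it is in the plane. The second is the exact dependence on $n$ in Theorem 1.1(i).
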